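# ESTIMATION OF THE LAW OF A SAMPLE MAXIMUM UNDER ALTERNATIVE TAIL ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

We exhibit two classes of distributions with non-decreasing hazard rate such that the distribution function of the sample maximum can be estimated consistently in the sup-norm on each class, but not on their union. We find the exact asymptotic error that a doubly exponential accuracy requirement on one class forces on the other. For arbitrary classes, a finite union allows consistent estimation if and only if all pairwise unions do, while the existence of a strongly consistent estimator is preserved by countable unions.

*2020 Mathematics Subject Classification.* Primary 62G32.

*Key words and phrases.* Sample maximum, consistent estimation, lower bounds, hazard rate, superefficiency.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with a common distribution function (d.f.) $F$. The maximum
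$$M_n=\max_{1\le i\le n}X_i$$
has d.f. $F^n$. We ask which assumptions on $F$ allow one to recover $F^n$ from $X_1,\dots,X_n$.

An *estimator* is a sequence of d.f.s $\hat F_n(\cdot)=\hat F_n(\cdot,X_1,\dots,X_n)$ depending measurably on the sample. Its risk is
$$r_n(F)=\mathbb E_F\|\hat F_n-F^n\|,$$
where $\|\cdot\|$ denotes the sup-norm. The estimator is *consistent* at $F$ if $\|\hat F_n-F^n\|\to0$ in probability or, equivalently, if $r_n(F)\to0$. It is *strongly consistent* if the convergence is almost sure. We call a class of d.f.s *estimable* if some estimator is consistent at each of its members.

The class of all d.f.s is not estimable (Beirlant & Devroye [3]; see also [15]). Novak [14] showed that every estimator satisfies
$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge 1/9\big)\ge 1/3 \tag{1}$$
for some $F$, and concluded that assumptions on $F$ are indispensable. He also conjectured that the accuracy can be arbitrarily poor under the condition $\mathbb P(X>x)/\mathbb P(X\ge x)\to1$.

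Mossel & Ohannessian [13] proved an impossibility theorem for the related problem of the missing mass, and asked how the learnable families can be characterised. Lower bounds for tail parameters under remainder conditions can be found in [6, 16]. Estimators of $F^m$ with $m=o(n)$ under particular tail models are compared in [12].

Suppose that each of two assumptions suffices for consistent estimation of $F^n$, and that one of them is known to hold. Is consistent estimation possible? There is a good reason to expect so. The risk of any estimator at sample size $i$ can itself be estimated, with no assumptions, from a sample of size $n\gg i$. One can therefore test both candidate estimators at smaller sample sizes and keep one that passes.

We show that the answer is nevertheless negative, even for two simple subclasses of the Gumbel domain of attraction. Consistency on one of them forces an analogue of (1) on the other, with $1/9$ replaced by any $c<1$ and $1/3$ replaced by $1$. We give a sharp quantitative form of this bound and determine which patterns of incompatibility can occur among finitely many assumptions. We also prove that testing does succeed if the candidates are strongly consistent or have a rate of convergence.

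The closest results of this kind that we know belong to the theory of inductive inference. Identifiable classes of recursive functions are not closed under unions (Barzdin [2], Blum & Blum [4]), although three classes are jointly identifiable if they are so in pairs (Apsītis et al. [1]). The obstacle there is computability. Our estimators are not required to be computable.

## 2. Results

For $0<\lambda<\infty$, let $\mathcal A_\lambda$ be the class of d.f.s on $[0;\infty)$ of the form
$$F(x)=1-e^{-H(x)},\qquad H(x)=\int_0^x h(t)\,dt, \tag{2}$$
where the hazard rate $h\ge0$ is non-decreasing and tends to $\lambda$. Let $\mathcal B_\lambda\subset\mathcal A_\lambda$ consist of the d.f.s with $h(x)=\lambda$ for all large $x$. Put
$$\mathcal A=\mathcal A_1,\qquad \mathcal B=\bigcup_{\lambda>0}\mathcal B_\lambda .$$
Thus in $\mathcal A$ the limit of the hazard rate is known, while in $\mathcal B$ the tail is exactly exponential with an unknown parameter. All these d.f.s are continuous and are attracted to the Gumbel law $\Lambda(u)=\exp(-e^{-u})$.

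**Theorem 1.** *Each of the classes $\mathcal A$ and $\mathcal B$ is estimable. However, for any estimator that is consistent on $\mathcal B$ there exists $F\in\mathcal A$ such that*
$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge c\big)=1\qquad(\forall c<1). \tag{3}$$
*In particular, $\mathcal A\cup\mathcal B$ is not estimable.*

The proof of (3) uses consistency only on a fixed countable subclass of $\mathcal B$. So adding countably many d.f.s to an estimable class can destroy estimability. Adding finitely many cannot: to add $G$, output $G^n$ whenever the empirical d.f. $F_n$ obeys $\|F_n-G\|\le n^{-1/4}$.

The next theorem shows how much accuracy has to be given up on $\mathcal B$. Denote
$$\Delta(\kappa)=\|\Lambda(\cdot+\kappa)-\Lambda\|=(1-e^{-\kappa})\exp\Big(-\frac{\kappa}{e^\kappa-1}\Big). \tag{4}$$
This function increases continuously from $\Delta(0)=0$ to $\Delta(\infty)=1$. For $0<\varepsilon<1$, consider the requirement
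$$\limsup_{n\to\infty}r_n(G)\le\exp\big(-e^{\kappa/\varepsilon}\big)\qquad(\forall G\in\mathcal B_{1-\varepsilon}). \tag{5}$$

**Theorem 2.** *Let $0<\kappa<\infty$.*

(a) *If an estimator obeys (5) for a sequence of values of $\varepsilon$ tending to $0$, then there exists $F\in\mathcal A$ such that*
$$\limsup_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge c\big)=1\qquad(\forall c<\Delta(\kappa)). \tag{6}$$

(b) *There exists an estimator that obeys (5) for all $\varepsilon\in(0;1)$ and satisfies*
$$\lim_{n\to\infty}\mathbb P_F\big(\|\hat F_n-F^n\|\ge c\big)=0\qquad(\forall F\in\mathcal A,\ \forall c>\Delta(\kappa)). \tag{7}$$

Hence, among estimators obeying (5) for all $\varepsilon$, the least value of $\sup_{F\in\mathcal A}\limsup_n r_n(F)$ is exactly $\Delta(\kappa)$.

One can also say precisely how much must be known about the limit of the hazard rate.

**Theorem 3.** *Let $S\subset(0;\infty)$. The class $\bigcup_{\lambda\in S}\mathcal A_\lambda$ is estimable if and only if no point of $S$ is the limit of a strictly increasing sequence of points of $S$.*

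For example, $S=\{1\}\cup\{1+2^{-l}:l\ge1\}$ gives an estimable class, while $S=\{1\}\cup\{1-2^{-l}:l\ge1\}$ does not.

We now turn to arbitrary classes of d.f.s on $\mathbb R$. Among finitely many assumptions, conflicts arise only in pairs, and any pattern of conflicts is possible.

**Theorem 4.** *Let $q\ge2$.*

(a) *A union $\mathcal F_1\cup\dots\cup\mathcal F_q$ is estimable if and only if all the unions $\mathcal F_i\cup\mathcal F_j$ are estimable.*

(b) *For any simple graph on $\{1,\dots,q\}$ there exist classes $\mathcal F_1,\dots,\mathcal F_q$ of d.f.s of the form (2) such that $\bigcup_{i\in I}\mathcal F_i$ is estimable if and only if no two vertices in $I$ are adjacent.*

The last theorem marks the limits of such examples.

**Theorem 5.** *Let $\mathcal F=\bigcup_{j\ge1}\mathcal F_j$.*

(a) *Let $\{b_n\}$ be a sequence of non-negative numbers. Suppose that for every $j$ there is an estimator with $r_n(F)\le b_n$ for all $F\in\mathcal F_j$ and $n\ge n_0(F)$. Then there is an estimator with $r_n(F)\le b_n+1/n$ for all $F\in\mathcal F$ and $n\ge n_1(F)$.*

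(b) *If every $\mathcal F_j$ admits a strongly consistent estimator, then so does $\mathcal F$.*

Taking $b_n$ constant, we see that the infimum over estimators of $\sup_{F\in\mathcal A\cup\mathcal B}\limsup_n r_n(F)$ equals zero. By Theorem 1 it is not attained. In particular, no bound with absolute constants, such as (1), holds for all estimators on $\mathcal A\cup\mathcal B$. Some restriction on the estimator in Theorems 1 and 2(a) is therefore necessary.

**Corollary 6.** *No estimator is strongly consistent on $\mathcal A$. For any estimator and any sequence $b_n\downarrow0$ there exists $F\in\mathcal A$ such that $r_n(F)>b_n$ for infinitely many $n$.*

Thus the arbitrarily slow convergence conjectured in [14] already occurs within an estimable class of continuous d.f.s.

## 3. Proofs

The change of measure in Lemma 7 is the one behind the constrained risk inequality of Brown & Low [5]. The upper bounds combine Weissman's extrapolation [17] with a preliminary test of Hodges' type (see [9]). The proof of Theorem 5 uses Gold's identification by enumeration [7] and a selection rule in the spirit of Lepskii [10].

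Since $\sup_{0\le p\le1}|(1-p)^n-e^{-np}|\to0$, we have
$$F^n(x)=\Lambda\big(H(x)-\ln n\big)+o(1) \tag{8}$$
uniformly in $x\ge0$ and in $F$ of the form (2). The second equality in (4) follows by maximising $\exp(-se^{-\kappa})-e^{-s}$ over $s>0$; the maximum is at $s=\kappa/(1-e^{-\kappa})$. Note also that $\Lambda'\le1/e$.

**Lemma 7.** *Let $1/2\ge\varepsilon_1>\varepsilon_2>\dots>0$ with $\varepsilon_{j+1}/\varepsilon_j\to0$, and let positive numbers $\kappa_j$ tend to $\kappa\in(0;\infty]$. Suppose that, for every $j$, an estimator obeys (5) with $(\varepsilon_j,\kappa_j)$ in place of $(\varepsilon,\kappa)$. Then (6) holds for some $F\in\mathcal A$.*

*Proof of Lemma 7.* Put $K_j=e^{\kappa_j/\varepsilon_j}$, so that $K_j\to\infty$. We choose integers $0=x_0<x_1<\dots$ and $0=n_0<n_1<\dots$ by induction.

Given $x_0,\dots,x_{j-1}$, let $G_j\in\mathcal B_{1-\varepsilon_j}$ have hazard rate $1-\varepsilon_i$ on $[x_{i-1};x_i)$ for $i<j$, and $1-\varepsilon_j$ on $[x_{j-1};\infty)$. By (5), we can take $x_j>x_{j-1}$ so large that
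$$n_j=\Big\lceil \frac{K_j}{2(1-G_j(x_j))}\Big\rceil$$
satisfies $n_j>n_{j-1}$ and $r_{n_j}(G_j)\le2e^{-K_j}$. The number $k_j=n_j(1-G_j(x_j))$ then obeys
$$K_j/2\le k_j\le K_j/2+1 .$$

Let $F$ have hazard rate $1-\varepsilon_j$ on $[x_{j-1};x_j)$ for every $j$. Then $F\in\mathcal A$. Denote by $f,g_j$ the densities of $F,G_j$, and by $H,H_j$ their integrated hazard rates.

We show first that under $F$ the estimator stays close to $G_j^{n_j}$. On $[0;x_j)$ we have $f=g_j$. On $[x_j;\infty)$ we have $H\ge H_j$, so that $0\le f/g_j\le1/(1-\varepsilon_j)\le2$. Therefore
$$\int f^2/g_j=1+\int(f/g_j-1)^2g_j\le1+k_j/n_j .$$
By the Cauchy–Schwarz inequality, $\mathbb P_F(A)^2\le e^{k_j}\,\mathbb P_{G_j}(A)$ for any event $A$ determined by $X_1,\dots,X_{n_j}$. Together with Markov's inequality, this yields, for each $\eta>0$,
$$\mathbb P_F\big(\|\hat F_{n_j}-G_j^{n_j}\|\ge\eta\big)^2\le 2\eta^{-1}e^{k_j-K_j}\le2\eta^{-1}e^{1-K_j/2}\to0. \tag{9}$$

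Next we show that $G_j^{n_j}$ is far from $F^{n_j}$. Fix $u\in\mathbb R$. For large $j$, define $y_j$ by $H_j(y_j)=\ln n_j+u$. Since $H_j(x_j)=\ln(n_j/k_j)$, for large $j$ we have
$$y_j-x_j=\frac{u+\ln k_j}{1-\varepsilon_j}\ge u+\kappa_j/\varepsilon_j-\ln2>0 .$$
On $[x_j;\infty)$ the hazard rate of $F$ exceeds that of $G_j$ by at least $\varepsilon_j-\varepsilon_{j+1}$. Hence
$$H(y_j)-H_j(y_j)\ge(\varepsilon_j-\varepsilon_{j+1})(u+\kappa_j/\varepsilon_j-\ln2)\to\kappa .$$
By (8), $\liminf_j\big(F^{n_j}(y_j)-G_j^{n_j}(y_j)\big)\ge\Lambda(u+\kappa)-\Lambda(u)$, where $\Lambda(\infty)=1$. Taking the supremum over $u$, we get
$$\liminf_{j\to\infty}\|F^{n_j}-G_j^{n_j}\|\ge\Delta(\kappa). \tag{10}$$
Relations (9), (10) and the triangle inequality give (6). □

We now prepare the upper bounds. Let $F\in\mathcal A_\lambda$, let $Y_1\ge\dots\ge Y_n$ be the ordered sample, and put
$$\xi_k=H(Y_k)-\ln(n/k).$$
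The variable $e^{-H(Y_k)}$ is the $k$-th smallest of $n$ independent uniform variables.

For a binomial variable $N$ with mean $\mu$, Chernoff's bound $e^{-\mu}(e\mu/k)^k$ applies to $\mathbb P(N\ge k)$ if $k\ge\mu$, and to $\mathbb P(N\le k)$ if $k\le\mu$. Take $\mu=ke^{-\eta}$ and $\mu=ke^{\eta}$, noting that the event $\xi_k<-\eta$ is impossible if $ke^\eta\ge n$. Since $e^t-1-t\ge t^2/3$ for $|t|\le1$, we obtain
$$\mathbb P(|\xi_k|>\eta)\le2e^{-k\eta^2/3}\qquad(0<\eta\le1). \tag{11}$$
Summing over $k$ gives
$$\mathbb P\Big(\max_{K\le k\le n}|\xi_k|>\eta\Big)\le8\eta^{-2}e^{-K\eta^2/3}\qquad(0<\eta\le1,\ K>0). \tag{12}$$

Let $m=\lfloor\sqrt n\rfloor$, and define
$$a=\frac{\ln2}{Y_m-Y_{2m}},\qquad W_k(x)=\Lambda\big(a(x-Y_k)-\ln k\big)\qquad(1\le k\le m).$$
If $n=1$ or $Y_m=Y_{2m}$, set $a=1$.

The mean value of $h$ on $[Y_{2m};Y_m]$ equals
$$\bar h=a\,(\ln2+\xi_m-\xi_{2m})/\ln2 .$$
By (11), $\xi_m$ and $\xi_{2m}$ are $O_p(n^{-1/4})$, and $Y_{2m}\to\infty$ in probability. Since $h$ increases to $\lambda$,
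$$a=\bar h+O_p(n^{-1/4}),\qquad \bar h\xrightarrow[p]{}\lambda,\qquad \bar h\le h(x)\le\lambda\quad(x\ge Y_m). \tag{13}$$
In particular,
$$\beta:=\sup_{x\ge Y_m}|h(x)/a-1|\xrightarrow[p]{}0 .$$

**Lemma 8.** *Let $F\in\mathcal A_\lambda$ and $0\le\kappa<\infty$. Suppose that a possibly random index $k\le m$ tends to infinity in probability, and that $\beta\ln k\le\kappa+o_p(1)$. Then $\|W_k-F^n\|\le\Delta(\kappa)+o_p(1)$.*

*Proof of Lemma 8.* By (12), $\xi_k\to0$ in probability. Fix $u\in\mathbb R$ and put $y=Y_k+(u+\ln k)/a$, so that $W_k(y)=\Lambda(u)$. With probability tending to one, $y\ge Y_k\ge Y_m$. In that case
$$|H(y)-\ln n-u|=\Big|\xi_k+\int_{Y_k}^y(h(t)-a)\,dt\Big|\le|\xi_k|+\beta(u+\ln k)\le\kappa+o_p(1).$$
By (8) and the continuity of $\Delta$, we have $|F^n(y)-W_k(y)|\le\Delta(\kappa)+o_p(1)$.

Apply this with $\Lambda(u)=1/L,\dots,(L-1)/L$. As both d.f.s are monotone, $\|W_k-F^n\|\le\Delta(\kappa)+1/L+o_p(1)$. Since $L$ is arbitrary, the lemma follows. □

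For $0\le\kappa<\infty$ and $0<\varepsilon\le1$, put
$$Q(\varepsilon)=6\varepsilon^{-2}\big(e^{\kappa/\varepsilon}+\ln(8\varepsilon^{-2})\big).$$
The function $Q$ is continuous. As $\varepsilon\to0$, we have $Q(\varepsilon)\to\infty$ and $\varepsilon\ln\lceil Q(\varepsilon)\rceil\to\kappa$. Define
$$\hat\varepsilon=\min\{1,\ |1-a|+n^{-1/8}\},\qquad \hat k=\min\{m,\ \lceil Q(\hat\varepsilon)\rceil\}.$$

Let $F\in\mathcal A$. By (13), $a\to1$, $\hat\varepsilon\to0$ and $\hat k\to\infty$ in probability. With probability tending to one, $a-n^{-1/8}\le h(x)\le1$ for all $x\ge Y_m$, and hence $\beta\le\hat\varepsilon/a$. Thus $\beta\ln\hat k\le\kappa+o_p(1)$, and Lemma 8 gives
$$\|W_{\hat k}-F^n\|\le\Delta(\kappa)+o_p(1)\qquad(F\in\mathcal A). \tag{14}$$

*Proof of Theorem 1.* By (14) with $\kappa=0$, the class $\mathcal A$ is estimable.

If the true d.f. lies in $\mathcal B_\lambda$, then $h=\lambda$ on $[Y_{2m};\infty)$ with probability tending to one. By (13), both $a-\lambda$ and $\beta$ are $O_p(n^{-1/4})$. Lemma 8 with $k=m$ and $\kappa=0$ shows that $W_m$ is consistent on $\mathcal B$.

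An estimator consistent on $\mathcal B$ satisfies the conditions of Lemma 7 with $\varepsilon_j=1/(j+1)!$ and $\kappa_j=j$. This gives (3). The d.f.s $G_j$ used there have hazard rates with finitely many rational values and integer jump points, so they belong to a fixed countable subclass of $\mathcal B$. □

*Proof of Theorem 2.* For (a), pass to a subsequence of the given values of $\varepsilon$ that decreases as required in Lemma 7, and take $\kappa_j=\kappa$.

For (b), define
$$\hat F_n=\begin{cases}W_m&\text{if }\ \|W_m-W_{\hat k}\|\le\hat\varepsilon,\\ W_{\hat k}&\text{otherwise.}\end{cases}$$
If $F\in\mathcal A$, then $\|\hat F_n-W_{\hat k}\|\le\hat\varepsilon\to0$ in probability, and (7) follows from (14).

Now let the true d.f. be $G\in\mathcal B_\lambda$, where $\lambda=1-\varepsilon$. Then $\hat\varepsilon\to\varepsilon$ in probability, and so $\mathbb P_G(\hat k\ge Q(\varepsilon)/2)\to1$. The arguments of $\Lambda$ in $W_m$ and $W_{\hat k}$ differ by
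$$D=a(Y_{\hat k}-Y_m)-\ln(m/\hat k),$$
which does not depend on $x$. Hence $\|W_m-W_{\hat k}\|\le|D|/e$.

With probability tending to one,
$$\lambda(Y_{\hat k}-Y_m)=H(Y_{\hat k})-H(Y_m)=\ln(m/\hat k)+\xi_{\hat k}-\xi_m .$$
Since $0\le Y_{\hat k}-Y_m\le Y_1=O_p(\ln n)$ and $a-\lambda=O_p(n^{-1/4})$, on this event
$$D=\xi_{\hat k}-\xi_m+(a-\lambda)(Y_{\hat k}-Y_m)=\xi_{\hat k}+o_p(1).$$
If $\hat F_n\ne W_m$, then $|D|>e\hat\varepsilon$. Therefore, by (12),
$$\limsup_{n\to\infty}\mathbb P_G(\hat F_n\ne W_m)\le\limsup_{n\to\infty}\mathbb P_G(|\xi_{\hat k}|>\varepsilon)\le8\varepsilon^{-2}e^{-Q(\varepsilon)\varepsilon^2/6}=\exp\big(-e^{\kappa/\varepsilon}\big).$$
As $W_m$ is consistent at $G$ and the loss is at most $1$, we obtain (5). □

*Proof of Theorem 3.* Multiplying the observations by $c>0$ maps $\mathcal A_\lambda$ onto $\mathcal A_{\lambda/c}$ and preserves sup-norm distances. In particular, every $\mathcal A_\lambda$ is estimable.

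Suppose that a point of $S$ is the limit of a strictly increasing sequence from $S$. After rescaling, this point is $1$. Choose $\varepsilon_j$ as in Lemma 7 with $1-\varepsilon_j\in S$. An estimator consistent on the union is consistent on every $\mathcal B_{1-\varepsilon_j}$. By Lemma 7 with $\kappa_j=j$, it is not consistent on $\mathcal A_1$, a contradiction.

Conversely, suppose that $S\neq\emptyset$ and that for each $\lambda\in S$ there is $d_\lambda>0$ with $S\cap[\lambda-d_\lambda;\lambda)=\emptyset$. The intervals $[\lambda-d_\lambda;\lambda]$, $\lambda\in S$, are disjoint, so $S$ is at most countable. Enumerate $S$, and let $\hat\lambda$ be its first element $\lambda$ with
$$\lambda-d_\lambda\le a\le\lambda+n^{-1/8}. \tag{15}$$
If there is none, take the first element of $S$.

Let $F\in\mathcal A_{\lambda_0}$ with $\lambda_0\in S$. By (13), $\lambda_0$ satisfies (15) with probability tending to one. For each of the finitely many earlier elements $\lambda$, the closed interval $[\lambda-d_\lambda;\lambda]$ does not contain $\lambda_0$. Since $a\to\lambda_0$ in probability, (15) fails for these elements with probability tending to one. Thus $\mathbb P_F(\hat\lambda=\lambda_0)\to1$, and it remains to apply the consistent estimator for $\mathcal A_{\hat\lambda}$. □

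*Proof of Theorem 4.* (a) Necessity is clear. We prove sufficiency by induction on $q$, using a majority argument (cf. [1]). The case $q=2$ is trivial.

Let $q\ge3$. By the induction hypothesis, for $i=1,2,3$ there is an estimator $T_n^{(i)}$ consistent on $\bigcup_{j\ne i}\mathcal F_j$. Find the closest pair among these three d.f.s, breaking ties in a fixed order, and let $\hat F_n$ be its first member.

Any $F$ in the union has two indices $i\ne i'$ such that $T_n^{(i)}$ and $T_n^{(i')}$ are consistent at $F$. Let $\delta_n$ be the larger of their two errors. The members of the closest pair are at distance at most $2\delta_n$, and one of them is $T_n^{(i)}$ or $T_n^{(i')}$. Hence $\|\hat F_n-F^n\|\le3\delta_n\to0$ in probability.

(b) Number the edges $t=1,2,\dots$, and start with $S_1=\dots=S_q=\{1\}$. If edge $t$ joins the vertices $i<j$, add the point $t+1$ to $S_i$, and add the points $t+1-2^{-l}$, $l\ge1$, to $S_j$.

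The set $\bigcup_{i\in I}S_i$ contains a strictly increasing sequence together with its limit exactly when $I$ contains both ends of an edge. By Theorem 3, the classes $\mathcal F_i=\bigcup_{\lambda\in S_i}\mathcal A_\lambda$ have the required property. □

*Proof of Theorem 5.* Let $T_n^{(j)}$ be the estimator given for $\mathcal F_j$, and let $r_n^{(j)}$ be its risk. Arrange all pairs $(j,N)$ of positive integers in a sequence.

The Dvoretzky–Kiefer–Wolfowitz inequality [11] states that $\mathbb P_F(\|F_n-F\|>t)\le2e^{-2nt^2}$. Since $\|F_n^i-F^i\|\le i\|F_n-F\|$, it implies
$$\mathbb P_F\Big(\max_{i\le n^{1/8}}\|F_n^i-F^i\|>n^{-1/8}\Big)\le2e^{-2\sqrt n}. \tag{16}$$

(a) For $i\le n^{1/8}$, take $\lfloor n/i\rfloor$ disjoint blocks of $i$ observations and compute $T_i^{(j)}$ from each block. Let $R_{j,i}$ be the average of the resulting values of $\|T_i^{(j)}-F_n^i\|$. *Accept* the pair $(j,N)$ if
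$$R_{j,i}\le b_i+2n^{-1/8}\qquad(N\le i\le n^{1/8}).$$
Pairs with $N>n^{1/8}$ are always accepted. Put $\hat F_n=T_n^{(j)}$, where $(j,N)$ is the first accepted pair.

Fix $F\in\mathcal F$. If $F_n^i$ is replaced by $F^i$, then $R_{j,i}$ becomes an average of at least $n^{7/8}/2$ independent $[0;1]$-valued variables with mean $r_i^{(j)}(F)$. By Hoeffding's inequality [8], this average deviates from its mean by more than $n^{-1/8}$ with probability at most $2\exp(-n^{5/8})$. Combining this with (16), we get, for each fixed $j$,
$$\mathbb P_F\Big(\max_{i\le n^{1/8}}|R_{j,i}-r_i^{(j)}(F)|>2n^{-1/8}\Big)=o(1/n). \tag{17}$$

Call $(j,N)$ *good* if $r_i^{(j)}(F)\le b_i$ for all $i\ge N$. Good pairs exist by assumption. Let $(j_*,N_*)$ be the first one. By (17), it is accepted with probability $1-o(1/n)$.

Each of the finitely many earlier pairs $(j,N)$ has a fixed $i\ge N$ with $r_i^{(j)}(F)>b_i$. By (17), such a pair is rejected with probability $1-o(1/n)$. Hence
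$$r_n(F)\le r_n^{(j_*)}(F)+o(1/n)\le b_n+1/n$$
for all large $n$.

(b) Fix $l\ge1$, and now compute $T_i^{(j)}$ from $X_1,\dots,X_i$. Accept $(j,N)$ if
$$\|T_i^{(j)}-F_n^i\|\le2^{-l}+n^{-1/8}\qquad(N\le i\le n^{1/8}).$$
Put $V_n^{(l)}=T_n^{(j)}$, where $(j,N)$ is the first accepted pair.

Fix $F\in\mathcal F$. Call $(j,N)$ good for a given sample path if $\|T_i^{(j)}-F^i\|\le2^{-l}$ for all $i\ge N$. Almost every path has a good pair. By (16) and the Borel–Cantelli lemma, on almost every path the first good pair is accepted, and all earlier pairs are rejected, for all large $n$. Thus, almost surely, for every $l$,
$$\|V_n^{(l)}-F^n\|\le2^{-l}\quad\text{for all large }n. \tag{18}$$

Let $l(n)$ be the largest $l\le n$ such that $\|V_n^{(l)}-V_n^{(p)}\|\le2^{1-p}$ for all $p\le l$. The value $l=1$ always qualifies. Put $\hat F_n=V_n^{(l(n))}$.

By (18), any fixed $l$ qualifies for all large $n$. For such $n$ we have $l(n)\ge l$, so $\|\hat F_n-V_n^{(l)}\|\le2^{1-l}$. Using (18) again, $\limsup_n\|\hat F_n-F^n\|\le3\cdot2^{-l}$ almost surely. Since $l$ is arbitrary, $\hat F_n$ is strongly consistent on $\mathcal F$. □

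*Proof of Corollary 6.* Suppose that some estimator is strongly consistent on $\mathcal A$, or that some estimator satisfies $r_n(F)\le b_n$ for all $F\in\mathcal A$ and $n\ge n_0(F)$. By rescaling, every $\mathcal A_\lambda$ admits an estimator with the same property. By Theorem 5, the union of the classes $\mathcal A_\lambda$ over rational $\lambda>0$ is then estimable. This contradicts Theorem 3. □
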